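# The Extremal Rounds vs. Queries Tradeoff in Noisy Computation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We construct a total Boolean function of $n$ bits that can be computed with $O(n)$ noisy queries, but only by using $\Omega(n)$ rounds. The corresponding bound for OR, due to Goyal and Saks, is $\Omega(\log^* n)$. More generally, for every fixed noise rate and every $r\le n$, our function needs $\Omega(n\log(2n/r))$ queries in $r$ rounds. This is the worst possible tradeoff: under independent noise of known rate, every function computable with $O(n)$ noisy queries has a randomized $r$-round algorithm with $O(n\log(2n/r))$ queries. The function is obtained by the probabilistic method. For $r\le n/\log^3 n$, a polynomial-time computable function achieves the same tradeoff.

**Key words and phrases:** noisy decision trees, rounds of adaptivity, tradeoff lower bound, tree codes

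## 1 Introduction

When queries are answered correctly, every function of $n$ bits can be computed with $n$ queries in one round. When each answer is wrong with a fixed probability $\varepsilon$, the same strategy costs $\Theta(n\log n)$ queries. An adaptive algorithm can sometimes avoid the logarithmic factor. In this paper we determine how much adaptivity this can take.

### 1.1 Rounds in noisy Boolean decision trees

A *parallel noisy decision tree* (PNDT) makes its queries in rounds, choosing each round's queries from the earlier answers. In the *random noise model*, the answers are wrong independently with probability $\varepsilon\in(0,1/2)$. Let $Q_r(f)$ be the number of queries that a randomized PNDT needs to compute $f$ in $r$ rounds in this model, and let $Q(f)=\min_r Q_r(f)$. Throughout, $\varepsilon$ is fixed and implied constants may depend on it.

Feige, Raghavan, Peleg and Upfal [7] proved that $Q(\mathsf{OR}_n)=O(n)$, whereas parity needs $\Omega(n\log n)$ queries. Newman [11] computed OR with $O(n)$ queries in $O(\log^* n)$ rounds, and Goyal and Saks [8] proved that this many rounds are necessary. They asked what the tradeoff looks like for other Boolean functions.

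Later work on rounds has treated selection and top-$k$ problems [1, 3, 5]. For general Boolean functions there are lower bounds for one round [13] and for unrestricted rounds [9, 10]. We know of no published round lower bound that grows faster than $\log^* n$ for computing a function with $Q(f)=O(n)$ within a linear budget. Round hierarchies are known for noise-free decision trees [4], but they necessarily concern budgets smaller than $n$.

We show that the bound of Goyal and Saks can be raised all the way to $\Omega(n)$.

**Theorem 1.1.** *For every $n$ there is a total function $f_n:\{0,1\}^n\to\{0,1\}$ such that, for each fixed $\varepsilon\in(0,1/2)$, we have $Q(f_n)=O(n)$ and*
$$Q_r(f_n)=\Omega\big(n\log(2n/r)\big)\qquad\text{for all }1\le r\le n .$$

Two cases stand out. (1) For every constant $C$, computing $f_n$ with $Cn$ queries takes $\Omega(n)$ rounds, so the average round contains only a bounded number of queries. (2) With $n^{0.99}$ rounds, $\Omega(n\log n)$ queries are needed, just as with one round.

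The theorem cannot be improved by more than a constant factor for any $r$, because every noisy algorithm can be parallelized to this extent.

**Theorem 1.2.** *Fix $\varepsilon\in(0,1/2)$. For every total or partial Boolean function $f$ of $n$ bits and all $1\le r\le n$,*
$$Q_r(f)=O\big(Q(f)+n\log(2n/r)\big).$$

Together the two theorems give the worst-case cost of limiting the rounds.

**Corollary 1.3.** *For fixed $\varepsilon\in(0,1/2)$ and all $1\le r\le n$,*
$$\max_{f:\{0,1\}^n\to\{0,1\}}\ \frac{Q_r(f)}{Q(f)+n}=\Theta\big(\log(2n/r)\big).$$

The function $f_n$ is not explicit. An explicit function works for all but the largest values of $r$.

**Theorem 1.4.** *There is a polynomial-time computable family of total functions $f'_n:\{0,1\}^n\to\{0,1\}$ such that, for fixed $\varepsilon\in(0,1/2)$ and large $n$, we have $Q(f'_n)=O(n)$ and $Q_r(f'_n)=\Omega(n\log(2n/r))$ for all $1\le r\le n/\log^3 n$.*

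Our lower bounds carry over to the adversarial noise models of [8], which include random noise as a special case. The $O(n)$-query algorithms for $f_n$ and $f'_n$ also tolerate the *static adversary*, who may lower the error probability of any query. The proof of Theorem 1.2 uses the exact value of $\varepsilon$, and we claim it only for random noise.

### 1.2 Methods

The hard functions follow a path through the input. Each variable that the path could visit is encoded as the parity of $2^W$ input bits, and about a $1/W$ fraction of the variables lie on the path. Learning a parity costs about $W$ queries per bit. So an algorithm that stays on the path pays $O(n)$, while one that decodes a constant fraction of all the variables pays $\Omega(nW)$. Ordinary pointer chasing, the standard source of round lower bounds [4, 12], gives Theorem 1.4 in a similar way.

To force $\Omega(n)$ rounds, we need a path with $\Omega(n)$ steps. The sequential algorithm then has only $O(1)$ queries per step, and it takes $\Omega(n)$ wrong turns. We add checks that depend on the whole path so far. Since the function is total, some inputs contain long false trails that pass these checks. We bound the total length of such trails and give an algorithm whose cost is controlled by this bound. We must also show that the checks do not help a parallel algorithm to locate the path.

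Several ideas here come from earlier work. History-dependent labels are the idea behind Schulman's tree codes [14]. Bounding the size of the whole subtree of plausible paths follows the list tree codes of Braverman and Efremenko [2]. Retreating when a check fails is the principle of sequential decoding [6]. Our analysis of parities adapts the method of [7, 9], in which frequently queried bits are revealed exactly.

**Organization of the paper.** Section 2 fixes definitions. Section 3 proves Theorem 1.2, Section 4 proves Theorem 1.1, and Section 5 proves Theorem 1.4. Section 6 lists open problems.

## 2 Preliminaries

Logarithms are to base 2 unless indicated, and $[n]=\{1,\dots,n\}$. We do not optimize constants.

A randomized PNDT is a distribution over deterministic ones. It *computes* $f$ if it errs with probability at most $1/4$ on each input in the domain of $f$. Bounds on queries and rounds apply to every execution. The sizes of the rounds may be chosen adaptively.

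A function $g$ of $N$ variables is *$(r,\beta)$-hard* if no randomized *noise-free* decision tree with at most $r$ rounds and at most $\beta N$ queries computes it with error at most $1/3$. We write $g\circ\oplus_b$ for the function of $Nb$ bits obtained by replacing each variable of $g$ with the parity of its own *block* of $b$ bits.

We use the following standard facts.

**Proposition 2.1.**

1. *The probability that at least half of $t$ noisy answers are wrong is at most $(2\sqrt{\varepsilon(1-\varepsilon)})^{t}$. Hence $Q_1(f)=O(n\log 2n)$ for every function $f$ of $n$ bits.*
2. *$Q(\mathsf{OR}_n)=\Theta(n)$, and the upper bound holds against the static adversary [7, 8].*
3. *If flipping a variable of $z$ changes $g(z)$, then a noise-free tree computing $g$ with error at most $1/3$ queries that variable on input $z$ with probability at least $1/3$.*

## 3 Tradeoff upper bounds for all functions

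We simulate a sequential algorithm by guessing its next several answers and then checking the guesses in one round. Real noisy answers cannot be guessed. We therefore replace them with synthetic answers that have the same distribution but are predictable from the simulator's coins.

Fix an integer $m=m(\varepsilon)$ with $(2\sqrt{\varepsilon(1-\varepsilon)})^m\le\varepsilon$, and let $k\ge1$ be an integer. Imagine an infinite sequence of real noisy answers for each bit $x_i$. For $t\ge0$, let $s_{i,t}$ be the majority of the first $(k+t)m$ of them, with ties resolved to 0. Then
$$\Pr[s_{i,t}\ne x_i]\le\varepsilon^{k+t}.\tag{3.1}$$

The next lemma adds noise so as to reach a prescribed error rate exactly. Goyal and Saks use a related perturbation in their reduction from OR to MAX [8, Section 5.2].

**Lemma 3.1.** *There is a rule, not depending on $x_i$, that computes for each $t\ge1$ a bit $y_{i,t}$ from $s_{i,t}$, the bits $y_{i,1},\dots,y_{i,t-1}$, and a fresh uniform $U_{i,t}\in[0,1]$, with the following property. For either value of $x_i$, the bits $y_{i,1},y_{i,2},\dots$ are independent, and each differs from $x_i$ with probability exactly $\varepsilon$.*

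*Proof.* Suppose the rule has been defined before step $t$, and fix a value $w$ of $(y_{i,1},\dots,y_{i,t-1})$. For $\sigma\in\{0,1\}$, let $\pi_\sigma$ be the probability that $s_{i,t}\ne\sigma$, conditioned on $w$, when $x_i=\sigma$. By induction, $w$ has probability at least $\varepsilon^{t-1}$, so (3.1) gives $\pi_\sigma\le\varepsilon$. Put
$$\Delta=\frac{1-2\varepsilon}{1-\pi_0-\pi_1}\in(0,1],\qquad \alpha_0=\varepsilon-\pi_0\Delta,\qquad \alpha_1=1-\varepsilon+\pi_1\Delta .$$
Then $\alpha_0,\alpha_1\in[0,1]$ and $\alpha_1-\alpha_0=\Delta$. Set $y_{i,t}=1$ exactly when $U_{i,t}\le\alpha_{s_{i,t}}$. Conditioned on $w$, this has probability $\alpha_0+\pi_0\Delta=\varepsilon$ if $x_i=0$, and $\alpha_1-\pi_1\Delta=1-\varepsilon$ if $x_i=1$. □

*Proof of Theorem 1.2.* For $r\le3$, use Proposition 2.1(1). Let $r\ge4$, and let $A$ be a sequential algorithm for $f$ with error at most $1/8$ and at most $T$ queries, where $1\le T=O(Q(f)+1)$. Set
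$$k=\lceil\log_{1/\varepsilon}(64n/r)\rceil,\qquad B=\big\lceil T/\lfloor r/4\rfloor\big\rceil .$$

Draw the coins of $A$ and the numbers $U_{i,t}$ in advance. The *reference execution* is the execution of $A$ in which the $t$-th query to $x_i$ receives the answer $y_{i,t}$. By Lemma 3.1, its output is wrong with probability at most $1/8$. We compute it as follows.

> **SPECULATE**
>
> For each $i$, maintain the largest index $n_i$ for which $s_{i,n_i}$ is known. In the first round, query each bit $km$ times, so that every $n_i$ is 0. Then repeat:
>
> 1. Follow the reference execution as far as the known values $s_{i,t}$ permit. If it ends, return its output.
> 2. Continue it for $B$ more queries, or until it ends, guessing that $s_{i,t}=s_{i,n_i}$ whenever $t>n_i$.
> 3. In one round, make the real queries that determine all the guessed values, and update the $n_i$.

For each $i$, the guessed indices are consecutive and start at $n_i+1$. So every round after the first has at most $mB$ queries.

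If all guesses in a round are right, the known part of the reference execution grows by at least $B$ queries or reaches its end. There are at most $\lceil T/B\rceil\le r/4$ such rounds.

If some guess is wrong, the round uncovers a new pair $(i,t)$ with $s_{i,t}\ne s_{i,t-1}$. By (3.1), the total number $Z$ of such pairs satisfies $\mathbb E[Z]\le4n\varepsilon^k\le r/16$. With probability at least $7/8$ we have $Z\le r/2$, and then the number of rounds is at most $1+r/4+r/2\le r$.

Stop the algorithm after $r$ rounds, answering arbitrarily if it has not finished. The error is at most $1/4$, and the number of queries is at most $kmn+rmB=O(n\log(2n/r)+T)$. □

## 4 Tradeoff lower bounds

We first show that composition with parity turns noise-free hardness into a noisy lower bound. We then construct a decision tree that is easy to follow under noise but whose function is hard with few rounds.

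### 4.1 The parity lemma

**Lemma 4.1.** *Let $g$ be an $(r,\beta)$-hard total function of $N$ variables, and let $b$ be an even integer with $\exp(-\sqrt b/2)\le\beta/24$. Then*
$$Q_r(g\circ\oplus_b)\ge\frac{\beta}{96}\,Nb\log_{1/\varepsilon}b .$$

*Proof.* Suppose that an $r$-round PNDT $A$ computes $g\circ\oplus_b$ with fewer queries. Given noise-free access to $z\in\{0,1\}^N$, we simulate $A$ on a random input $x$ whose $s$-th block is uniform among strings of parity $z_s$.

Put $k=\lfloor\frac12\log_{1/\varepsilon}b\rfloor$ and $\theta=\varepsilon^k\ge b^{-1/2}$. Let $P_\sigma$ be the distribution of $k$ noisy answers about a bit of value $\sigma$, and let $\nu=(P_0+P_1)/2$. Every string has $P_\sigma$-probability at least $\theta$. Hence there are distributions $\nu_0,\nu_1$ with
$$P_\sigma=\theta\nu+(1-\theta)\nu_\sigma,\qquad (\nu_0+\nu_1)/2=\nu .\tag{4.1}$$

Declare each bit $x_i$ *hidden* independently with probability $\theta$. Draw the string $y_i$ of its first $k$ answers from $\nu$ if it is hidden, and from $\nu_{x_i}$ otherwise. Later answers are ordinary noisy copies of $x_i$. By (4.1), $A$ sees the correct distribution. Say that a bit is *opened* when $A$ chooses to query it for the $(k+1)$-st time.

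The simulator samples the non-hidden bits at the start, and samples a hidden bit only when it is opened. Any proper subset of a block is uniform regardless of the block's parity. So the simulator needs $z_s$ only in the round in which the last hidden bit of block $s$ is opened, or in round 1 if the block has no hidden bit. It queries $z_s$ in that round and samples the block's remaining bits and answers accordingly. This is an exact simulation in $r$ rounds.

We now count the simulator's queries. The number of blocks with at least $b/2$ opened bits is at most
$$\frac{(\beta/96)Nb\log_{1/\varepsilon}b}{(k+1)b/2}\le\frac{\beta N}{24}.$$
For any other block $s$, a query to $z_s$ implies the following event $E_s$: once the queries of some round have been chosen, all hidden bits of the block are opened, but fewer than $b/2$ of its bits are opened.

The parity constraint on block $s$ has no effect until all its hidden bits are opened. So we may compute $\Pr[E_s]$ with this constraint removed. The bits of the block are then independent and uniform. By (4.1), whether a bit is hidden is then independent of its string $y_i$.

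Let $O$ consist of the first $b/2$ bits of the block to be opened, or of all its opened bits if there are fewer. Within a round, order the bits by index. For a fixed set $O_0$, the event $O=O_0$ is determined by the strings $y_i$, the values of the bits in $O_0$, the other blocks, the later noise, and the coins of $A$. It is therefore independent of which bits of the block outside $O_0$ are hidden. The event $E_s$ requires that none of them is. Thus
$$\Pr[E_s]\le(1-\theta)^{b/2}\le\exp(-\sqrt b/2)\le\beta/24 .$$

On every $z$, the simulator makes at most $\beta N/12$ queries in expectation. Stopping it before it exceeds $\beta N$ queries gives error at most $1/4+1/12=1/3$. This contradicts the hardness of $g$. □

### 4.2 A decision tree with checks

Let $W,L$ be positive integers and let $N=WL$. The variables are indexed by $[L]\times[W]$, and those with first coordinate $j$ form *layer* $j$. The construction uses two maps,
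$$a:\{0,1\}^{<L}\to[W],\qquad h:\{0,1\}^{<L}\to\{0,1\}.$$

Start with the *complete tree*, whose nodes are the binary strings of length at most $L$. An internal node $u$ queries the variable $(|u|+1,a(u))$, and the answer $\sigma$ leads to $u\sigma$. Call an internal node $u$ a *checkpoint* if 32 divides $|u|+1$.

At each checkpoint $u$, turn the child $u\sigma$ with $\sigma\ne h(u)$ into a leaf labeled 0, deleting its descendants. Label the remaining leaves 1. Call the resulting tree $\mathcal T$, and let $g$ be the total function it computes. For uniform $z$,
$$\Pr[g(z)=1]=2^{-\lfloor L/32\rfloor}\ge2^{-L/32}.\tag{4.2}$$

We need two properties of $\mathcal T$. The first concerns false trails. An edge of a decision tree is *wrong* for the input $z$ if its label differs from the value of the queried variable. Let $M_e(z)$ be the number of nodes of the tree that have exactly $e$ wrong edges above them. Deleting the wrong edges splits the tree into downward paths, which we call *runs*. Each run ends in a leaf.

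The second property says that a sparse set of variables covers few paths well. Let $\delta=2^{-192}$. A set $S$ of variables is *thin* if it has at most $\delta W$ variables in each layer. A node $v$ of the complete tree is *$S$-supported* if, for each $1\le t\le|v|$, at least $t/32$ of the last $t$ variables queried on the way to $v$ belong to $S$. The root is always supported.

**Lemma 4.2.** *The maps $a$ and $h$ can be chosen so that:*

1. *for every input $z$ and every $e\ge1$, the tree $\mathcal T$ has $M_e(z)\le(400W)^eL$;*
2. *for every thin set $S$, at most $2N$ nodes other than the root are $S$-supported.*

*Proof.* Choose all values of $a$ and $h$ independently and uniformly.

For (1), fix $a$, $z$ and $e\ge1$. Condition on the values of $h$ at all nodes of the complete tree with fewer than $e$ wrong edges above them. This determines $M_{e-1}=M_{e-1}(z)$. It also determines the top nodes of the runs with $e$ wrong edges above them, and there are at most $M_{e-1}$ such runs.

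A run *passes* a checkpoint $u$ if $u$ is an internal node of $\mathcal T$ on the run and its variable has value $h(u)$. A run that passes $G$ checkpoints has at most $32G+33\le33(G+1)$ nodes. The numbers $G$ for our runs depend on disjoint sets of unexposed values of $h$. So they are independent and satisfy $\Pr[G\ge t]\le2^{-t}$, which gives $\mathbb E[(3/2)^G]\le2$. By Markov's inequality,
$$\Pr\Big[\sum G>2M_{e-1}+4N\Big]\le2^{M_{e-1}}(2/3)^{2M_{e-1}+4N}\le5^{-N}.$$

Take a union bound over the $2^N$ inputs and the at most $L$ relevant values of $e$. Except with probability $N(2/5)^N\le2/5$, we have for all $z$ and $e\ge1$ that
$$M_e(z)\le99M_{e-1}(z)+132WL .$$
Since $M_0(z)\le2L$, assertion (1) follows by induction.

For (2), fix a thin set $S$ and a prefix-closed set $U\subseteq\{0,1\}^{<L}$ of size $M$. The probability that at least $M/32$ nodes of $U$ query variables in $S$ is at most $2^M\delta^{M/32}=2^{-5M}$. There are at most $2^N$ choices of $S$, and at most $4^M$ choices of $U$ by the Catalan bound. So, except with probability
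$$\sum_{M\ge N}2^{N-3M}\le2/7,$$
this happens for no pair $(S,U)$ with $|U|\ge N$.

Assume this holds. Given a thin set $S$, let $U$ be the set of proper prefixes of $S$-supported nodes. Build $U$ by taking the supported nodes one at a time. The new prefixes contributed by a node $v$ are its last $t$ proper prefixes, for some $t\ge0$, and at least $t/32$ of them query variables in $S$. Thus at least $|U|/32$ nodes of $U$ do so, which forces $|U|<N$. Every supported node except the root is a child of a node of $U$, so (2) follows.

Since $2/5+2/7<1$, some choice satisfies both assertions. □

Fix such a choice, and write $g_{W,L}$ for the function $g$.

### 4.3 Following the tree under noise

The next lemma applies to any decision tree with few false trails.

**Lemma 4.3.** *Let $K\ge1$. Consider a decision tree of depth between 1 and $L$ that repeats no variable along a path and has $M_e(z)\le K^eL$ for all $z$ and $e\ge1$. Suppose each answer is wrong with probability at most $\eta=(80K)^{-2}$, conditioned on all earlier answers. Then the output of the tree can be computed with at most $6L$ queries and error at most $1/9$.*

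> **BACKTRACK**
>
> The *estimate* of a variable is the majority of all answers about it so far, with ties resolved to 0. Each leaf $\ell$ has a *reach* $\rho_\ell$, initially 1. Repeat:
>
> 1. Walk down from the root according to the estimates. When a variable is met that has never been queried, query it once. Let $\ell$ be the leaf reached.
> 2. If $\rho_\ell\ge L$, return the label of $\ell$.
> 3. Query each of the last $\rho_\ell$ variables on the path to $\ell$ once more (all of them, if there are fewer), and double $\rho_\ell$.

Walking past variables that have already been queried is free. Doubling makes the cost of leaving a false trail comparable to its length.

*Proof.* Generate the $t$-th answer about a variable $v$ from an independent uniform number $U_{v,t}\in[0,1]$, making it wrong when $U_{v,t}$ is below its conditional error probability. Call the answer *marked* if $U_{v,t}\le\eta$. Marks are independent, and every wrong answer is marked.

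Let $\tau_v$ be the largest $t\ge0$ such that at least half of the first $t$ answers about $v$ are marked. If the estimate of $v$ is wrong after $t$ queries, then $\tau_v\ge t$. The $\tau_v$ are independent and almost surely finite, and
$$\mathbb E\big[2^{\tau_v}\mathbf 1_{\tau_v\ge1}\big]\le\sum_{t\ge1}2^t\cdot2^t\eta^{t/2}\le8\sqrt\eta=\frac1{10K}.\tag{4.3}$$

Fix the input $z$, and let $\ell^*$ be its true leaf. For a leaf $\ell\ne\ell^*$, let $d(\ell)$ be the number of nodes in its run, and let $v(\ell)$ be the variable of the last wrong edge above it. Thus $v(\ell)$ is the $d(\ell)$-th variable from the end of the path. Define
$$X_\ell=d(\ell)\,2^{\tau_{v(\ell)}}$$
if $\tau_v\ge1$ for the variable $v$ of every wrong edge above $\ell$, and $X_\ell=0$ otherwise.

If $\ell$ has $e$ wrong edges above it, their variables are distinct, so (4.3) gives $\mathbb E[X_\ell]\le d(\ell)(10K)^{-e}$. The runs partition the tree. Hence $X=\sum_{\ell\ne\ell^*}X_\ell$ satisfies
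$$\mathbb E[X]\le\sum_{e\ge1}M_e(z)(10K)^{-e}\le L/9 .$$
With probability at least $8/9$ we have $X<L$. Assume this from now on.

We claim that $\rho_\ell\le X_\ell$ whenever a walk reaches a leaf $\ell\ne\ell^*$. All variables on the wrong edges above $\ell$ have wrong estimates at that moment, so $X_\ell>0$. Let $s$ be the number of earlier visits to $\ell$ at which its reach was at least $d(\ell)$. Then $\rho_\ell<2^{s+1}d(\ell)$. Each of those visits queried $v(\ell)$ in Step 3, so $v(\ell)$ has been queried at least $s+1$ times. Its estimate is wrong, so $\tau_{v(\ell)}\ge s+1$. This proves the claim.

In particular, the algorithm cannot stop at a leaf other than $\ell^*$. Step 3 makes at most $2X$ queries at those leaves in total, and fewer than $2L$ at $\ell^*$.

Step 1 makes at most one query per internal node visited. At most $L$ of these nodes are on the true path. Any other visited node lies in the run of a leaf $\ell\ne\ell^*$ and has the same wrong edges above it as $\ell$. Therefore $X_\ell\ge d(\ell)$ for that leaf, and there are at most $X$ such nodes.

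The total is at most $3L+3X<6L$. Every iteration that does not stop makes a query, so the algorithm stops at $\ell^*$ within this budget. Cutting it off at $6L$ queries proves the lemma. □

### 4.4 Hardness with few rounds

Let $W_0=10^5$ and $\beta=\delta/32$. For an input $z$, let $p_0,\dots,p_L$ be its path in the complete tree. Let $c_1,\dots,c_L$ be the variables queried along it, which we call the *path variables*.

We show that an algorithm with few rounds finds many path variables only with exponentially small probability. The bound will be strong enough to survive conditioning on the rare event $g_{W,L}(z)=1$.

**Lemma 4.4.** *Let $W\ge W_0$ and $1\le r\le L/W$. Let $A$ be a deterministic noise-free tree with at most $r$ rounds and $\beta N$ queries. On a uniform input, $A$ queries at least $L/4$ path variables with probability at most $2^{-3L/32}$.*

*Proof.* We show that whenever this happens, a short advice string lets us predict $L/8$ input variables before looking at them.

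Let $R_i$ be the set of variables queried in the first $i$ rounds. Let $S_i\subseteq R_i$ contain the first $\lfloor\delta W\rfloor$ of them in each layer (all of them, if there are fewer), ordered by round and then by index. The sets
$$\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_r$$
are thin, and $S_i$ is known before the answers of round $i$ arrive. Call a layer *heavy* if it contains more than $\delta W$ variables of $R_r$. There are at most $\beta N/(\delta W)=L/32$ heavy layers, and they contain all of $R_i\setminus S_i$ for every $i$.

*The frontier.* For $0\le i\le r$, let $t_i$ be the largest $t\in\{0,\dots,L\}$ that maximizes
$$\Phi_i(t)=|\{j\le t:c_j\in S_i\}|-t/32 .$$
We have $t_0=0$. Also $t_{i-1}\le t_i$, because $\Phi_i-\Phi_{i-1}$ is nondecreasing in $t$. Comparing $t_i$ with smaller values of $t$ shows that $p_{t_i}$ is $S_i$-supported. Comparing it with larger values gives
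$$|\{j\in(t_i,t]:c_j\in S_i\}|\le(t-t_i)/32\qquad\text{for }t\ge t_i.\tag{4.4}$$

By (4.4) and the bound on heavy layers, $A$ queries at most $t_r+L/16$ path variables. So if it queries at least $L/4$ of them, then $t_r\ge3L/16$.

*The advice.* For $i\ge1$, list the $S_i$-supported nodes that extend $p_{t_{i-1}}$, by length and then lexicographically. Number them from 0, so that $p_{t_{i-1}}$ itself has number 0. Let $k_i$ be the number of $p_{t_i}$.

The nodes numbered $1,\dots,k_i$ are $S_r$-supported and have lengths in $(t_{i-1},t_i]$. These intervals are disjoint for different $i$, so Lemma 4.2(2) gives $k_1+\dots+k_r\le2N$. The number of possible advice strings $(k_1,\dots,k_r)$ is therefore at most
$$\binom{2N+r}{r}\le\Big(\frac{9N}{r}\Big)^r\le(9W^2)^{L/W}\le2^{L/32}.$$
The second inequality holds because $(9N/r)^r$ increases with $r$ for $r\le N$.

*The predictor.* For a fixed advice string, simulate $A$ while maintaining a node $v_i$, where $v_0$ is the root. Before answering round $i$, compute $S_i$. Let $v_i$ be the $S_i$-supported extension of $v_{i-1}$ numbered $k_i$, and stop if there is none. For each edge from $v_{i-1}$ down to $v_i$ whose variable has not yet been examined, predict that the variable equals the label of the edge, and then examine it. Finally, examine the variables that $A$ queries in round $i$.

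On a uniform input, each prediction is right with probability $1/2$ given the past. So the probability that this predictor makes at least $L/8$ predictions, all of them right, is at most $2^{-L/8}$.

Now take an input on which $A$ queries at least $L/4$ path variables, and run the predictor with that input's advice. Then $v_i=p_{t_i}$ for all $i$, and every prediction is right. The variables predicted in round $i$ are the $c_j\notin R_{i-1}$ with $j\in(t_{i-1},t_i]$. By (4.4) for $i-1$ and the bound on heavy layers, the total number of predictions is at least
$$t_r-t_r/32-L/32\ge L/8 .$$
A union bound over advice strings gives probability at most $2^{L/32}\cdot2^{-L/8}=2^{-3L/32}$. □

**Corollary 4.5.** *If $W\ge W_0$, $L\ge W^2$ and $1\le r\le L/W$, then $g_{W,L}$ is $(r,\beta)$-hard.*

*Proof.* Write $g=g_{W,L}$ and let $g(z)=1$. Suppose that flipping $c_j$ leaves the value 1. The new path then has $L-j+1$ nodes of $\mathcal T$ with exactly one edge above them that is wrong for $z$. These sets of nodes are disjoint for different $j$. If there are $s$ such indices $j$, it follows that
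$$s^2/2\le M_1(z)\le400WL ,$$
and so $s\le L/10$.

Suppose a randomized noise-free tree with $r$ rounds and $\beta N$ queries computes $g$ with error at most $1/3$. By Proposition 2.1(3), it queries at least $0.3L$ path variables in expectation on every $z\in g^{-1}(1)$.

On the other hand, fix its coins and choose $z$ uniformly from $g^{-1}(1)$. By Lemma 4.4 and (4.2), it queries at least $L/4$ path variables with probability at most $2^{-L/16}$. The expected number is thus at most $L/4+L2^{-L/16}<0.3L$, a contradiction. □

### 4.5 Proof of Theorem 1.1

For $n<4^{W_0}$, take $f_n=\mathsf{OR}_n$. Otherwise, for each integer $W$ with $W_0\le W\le\frac12\log n$, put
$$b=2^W,\qquad L=\Big\lfloor\frac{n}{2Wb}\Big\rfloor,\qquad F_W=g_{W,L}\circ\oplus_b .$$
Since $n\ge4^W$, we have $L\ge W^2$. The number $WLb$ of input bits of $F_W$ lies between $n/4$ and $n/2$. Moreover,
$$\frac LW\ge\frac{n}{4W^22^W}\ge\frac n{4^W}.\tag{4.5}$$

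The function $f_n$ reads its first $\lceil\log\log n\rceil$ bits as an integer $W$. If $W_0\le W\le\frac12\log n$, it applies $F_W$ to the next $WLb$ bits. Otherwise it returns the OR of all the remaining bits.

**Upper bound.** Determine $W$ with error at most $1/100$ by taking majorities, which costs $O(\log n)$ queries. In the OR case, use Proposition 2.1(2), amplified to error $1/9$.

In the other case, apply Lemma 4.3 to $\mathcal T$ with $K=400W$. To answer a query to a variable of $g_{W,L}$, estimate each bit of its block by a majority of $O(\log(b/\eta))=O(W)$ fresh queries, and return the parity of the estimates. This answer is wrong with conditional probability at most $\eta$, even against the static adversary. The cost is $6L\cdot b\cdot O(W)=O(n)$, and the total error is at most $1/100+1/9<1/4$.

**Lower bound.** Given $1\le r\le n$, let $W=\lfloor\frac12\log(n/r)\rfloor$, so that $\log(2n/r)\le2W+3$. If $W<W_0$, we need only $Q_r(f_n)=\Omega(n)$. This holds because $f_n$ has OR of at least $n/2$ bits as a restriction.

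If $W\ge W_0$, then $r\le n/4^W\le L/W$ by (4.5). Corollary 4.5 and Lemma 4.1 give
$$Q_r(f_n)\ge Q_r(F_W)\ge\frac{\beta}{96}\cdot\frac n4\cdot\frac{W}{\log(1/\varepsilon)}=\Omega\big(n\log(2n/r)\big).\qquad\square$$

## 5 An explicit function

If the path is shorter by a polylogarithmic factor, the sequential algorithm can afford to avoid wrong turns altogether. We can then use pointer chasing, with the pointers encoded so that reading a small part of one reveals nothing.

Let $M=2^m$ and $\lambda=10(m+1)$. Take an $(m+1)\times\lambda$ generator matrix $G$ of a binary linear code with minimum distance greater than $\lambda/5$. The greedy Gilbert–Varshamov construction finds one in time $2^{O(m)}$.

A *cell* is a string $y\in\{0,1\}^\lambda$. Its *content* is $Gy\in\{0,1\}^{m+1}$, read as a pointer in $[M]$ and a label bit. The rows of $G$, together with any $\lambda/5$ distinct unit vectors, are linearly independent. So in a uniformly random cell with a given content, any $\lambda/5$ bits are uniform.

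For $L\le M$, the function $\mathsf{CHASE}_{M,L}$ takes $M$ cells, and hence $N=M\lambda$ bits. It follows the pointers from cell 1 and returns the parity of the labels of the first $L$ cells visited, counted with multiplicity.

**Lemma 5.1.** *If $1\le r\le L/40$, then $\mathsf{CHASE}_{M,L}$ is $(r,1/20)$-hard.*

*Proof.* Suppose an $r$-round tree with at most $N/20$ queries computes the function with error at most $1/3$. Run it on a random encoding of given contents. To simulate it, we need the content of a cell only in the round in which the number of its queried bits first exceeds $\lambda/5$. This gives an $r$-round algorithm that reads at most $M/4$ contents.

Let the pointers form a uniformly random $M$-cycle, and let the labels be independent and uniform. The revealed pointers split the cells into directed *chains*, some of which are single cells. Conditioned on everything revealed, the cyclic order of the chains is uniform. The *frontier* is the last cell of the chain containing cell 1. Its content is unrevealed.

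In each round, first reveal the requested cells other than the frontier. Then reveal the frontier, whether or not it was requested. Just before this last step there are at least $M-M/4-r\ge M/2$ other chains, and the frontier points to a uniformly random one of them. So it advances by at most 2 cells in expectation.

After $r$ rounds, the expected distance from cell 1 to the frontier is at most $2r\le L/20$. With probability at least $19/20$, the frontier is therefore among the first $L$ cells visited. Its unrevealed label then makes the function value uniform. The error is at least $19/40>1/3$, a contradiction. □

*Proof of Theorem 1.4.* For each integer $W$ with $W_0\le W\le\frac14\log n$, let $b=2^W$. Let $M$ be the largest power of two with $M\lambda b\le n/2$, and let $L=\lfloor M/\log n\rfloor$. Then $M\lambda b\ge n/8$ and $L=\Omega(n/(b\log^2n))$.

As before, $f'_n$ reads $W$ from its first $\lceil\log\log n\rceil$ bits. It returns 0 if $W$ is out of range, and otherwise applies $\mathsf{CHASE}_{M,L}\circ\oplus_b$ to the following bits. This takes polynomial time.

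A sequential algorithm needs only the bits encoding $W$ and at most $L\lambda b\le n/\log n$ other bits. Querying each of them $O(\log n)$ times shows that $Q(f'_n)=O(n)$.

Now let $R=n/r\ge\log^3n$ and $W=\lfloor\frac14\log R\rfloor$. Then $b\log^2n\le R^{1/4+2/3}$, so $L=\Omega(rR^{1/12})$. For large $n$ we thus have $W\ge W_0$ and $L\ge40r$. Lemmas 5.1 and 4.1 give $Q_r(f'_n)=\Omega(nW)=\Omega(n\log(2n/r))$. □

## 6 Future work

We do not know a polynomial-time computable function with $Q(f)=O(n)$ that needs $\Omega(n)$ rounds for every linear budget. Efficiently computable maps $a$ and $h$ satisfying Lemma 4.2 would give one. It is also natural to ask whether a monotone function can have the extremal tradeoff.

The synthetic answers of Lemma 3.1 rely on knowing the noise distribution exactly. Does Theorem 1.2 hold when both of its sides are measured in one of the adversarial models of [8]?

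Finally, our results determine the worst case over all functions. The problem raised in [8], of characterizing the tradeoff of each individual function combinatorially, is not settled by them.
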